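\documentclass[12pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\tmu}{\tilde{\mu}}
\newcommand{\tW}{\tilde{W}}
\newcommand{\tD}{\tilde{D}}
\newcommand{\Cg}{C_{greedy}}

\begin{document}
\title{An Elementary and Sharp Regret Bound for Treatment Allocation in Sequential Network Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A planner who targets treatments in a network game can replace equilibrium welfare by its mean field approximation and then optimize greedily. The main theorem of Kitagawa and Wang bounds the regret of this procedure by $\mathcal{O}(N^{1/2})$ plus a fraction of the optimal approximated welfare. We show that this statement is false for sparse networks, and we give a short, self-contained proof of the correct one. The fraction stays the same, and $\mathcal{O}(N^{1/2})$ becomes an explicit multiple of $NA_N$, where $A_N$ is the scale of a single interaction. This proves the original bound whenever $A_N=\mathcal{O}(N^{-1/2})$ and improves its first term to $\mathcal{O}(1)$ for dense networks. At every larger scale the original bound fails. The proof uses one conditional expectation, a Taylor expansion, a comparison of two fixed points, and an induction.
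\end{abstract}

\section{Introduction}

When agents respond to their neighbors, the value of treating one of them depends on the entire network. \citet{KW}, henceforth KW, study this targeting problem for $N$ agents whose long-run choices follow a Gibbs distribution. Equilibrium welfare $W$ is expensive to compute, so they substitute a mean field approximation $\tW$ and build an allocation $D_G$ one unit at a time. Their main result (Theorem 3.4) reads
\begin{equation}\label{eq:KW}
W(D^*)-W(D_G)\le \mathcal{O}(N^{1/2})+\Cg\,\tW(\tD).
\end{equation}
Here $D^*$ and $\tD$ maximize $W$ and $\tW$ under a capacity constraint, and $\Cg\in[0,1]$ is determined by the curvature and submodularity ratio of $\tW$. They state the bound both for dense networks, where the interaction scale $A_N$ is of order $1/N$, and for sparse networks, where it is of order one. Their proof combines weak transport inequalities, convex concentration, approximate tensorization of entropy, nonlinear large deviations, and a greedy guarantee that rests on linear programming.

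This paper set out to simplify that proof. \emph{Eq.~\ref{eq:KW} cannot be proved in the generality in which it is stated, because it is false.} Proposition~\ref{prop:sparse} gives a network of pairs and isolated units that meets all of KW's assumptions and has regret above $\tW(\tD)+N/70$.

We prove instead that, for every network allowed by their assumptions and with the same $\Cg$,
\begin{equation}\label{eq:ours}
W(D^*)-W(D_G)\le \mathcal{O}(NA_N)+\Cg\,\tW(\tD).
\end{equation}
Eq.~\ref{eq:ours} implies Eq.~\ref{eq:KW} when $A_N=\mathcal{O}(N^{-1/2})$. Proposition~\ref{prop:sharp} shows that the order $NA_N$ is attained, so these are exactly the scales at which Eq.~\ref{eq:KW} holds for all models.

The proof has three steps, and none uses the tools listed above. First, we bound the approximation error directly from the logit choice probabilities. Second, we check that treating more units never lowers $\tW$. Third, we obtain the greedy guarantee by induction on the number of remaining steps. All three are proved in Appendix~\ref{app:main}.

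\subsection{Literature Review}

Our argument draws on work on mean field approximation and on greedy maximization. The model, the algorithm and the decomposition of regret are those of KW, who build on \citet{Nakajima} and \citet{Mele}.

The closest work on the approximation step is \citet{DM} and \citet{LDM}. Both control the squared deviations of the local fields from their mean field values and then expand to second order, and we follow this plan. In particular, Theorem 2.3 of \citet{LDM} already implies $|W-\tW|=\mathcal{O}(N^{1/2}+NA_N)$, and \citet{DM} identify degree $N^{1/2}$ as the threshold for mean field fluctuations of the average outcome. These papers study limit distributions, using exchangeable pairs and concentration inequalities. Since only means matter for welfare, we can replace that machinery by the single identity in Eq.~\ref{eq:identity}. Centering each outcome at its conditional mean is a standard device, developed for mean field equations by \citet{Chatterjee}. \citet[Lemma 4.5]{JKR} bound the error in those equations by the variance of the local field, and \citet{BS} use them to compute causal effects under interference.

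The greedy guarantee is due to \citet{Bian}, who extend \citet{CC} using the submodularity ratio of \citet{DK}. They handle the overlap between the greedy and optimal sets by comparing a family of linear programs. We keep the one-step inequalities behind their Lemma 1 and replace the comparison by an induction. \citet{GPB} also avoid linear programs, but they use a modified curvature that can be positive for an additive function, so their argument does not deliver the constant needed here. The recent preprint \citet{Unified} recovers the guarantee within an analysis of batch greedy algorithms.

\section{Model}

\subsection{Setup}

The units $\mathcal{N}=\{1,\dots,N\}$ have covariate vectors $X_i\ge0$ and are linked by a binary adjacency matrix $G$ with zero diagonal. A link carries a weight $m_{ij}=m_{ji}\in[0,\overline m]$. Under an allocation $D=(d_1,\dots,d_N)\in\{0,1\}^N$, unit $i$ gains $\alpha_i+\sum_j\beta_{ij}y_j$ from choosing $y_i=1$ over $y_i=0$, where
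\begin{align*}
\alpha_i&=\theta_0+\theta_1d_i+X_i'(\theta_2+\theta_3d_i)+A_N\theta_4\sum_{j}m_{ij}G_{ij}d_j,\\
\beta_{ij}&=A_Nm_{ij}G_{ij}(\theta_5+\theta_6d_id_j),
\end{align*}
and $A_N>0$. Write $\alpha=(\alpha_i)$, $B=(\beta_{ij})$, $\|B\|_F^2=\sum_{i,j}\beta_{ij}^2$, and $M=A_N\max_i\sum_jm_{ij}G_{ij}$. We maintain the following conditions.

\begin{assumption}[\textbf{Undirected Links}]\label{ass:sym}
$G=G'$.
\end{assumption}

\begin{assumption}[\textbf{Limited Interactions}]\label{ass:dob}
$\rho:=M(|\theta_5|+|\theta_6|)/4<1$.
\end{assumption}

\begin{assumption}[\textbf{Nonnegative Treatment Effects}]\label{ass:pos}
$\theta_1,\theta_3,\theta_4,\theta_6\ge0$.
\end{assumption}

These are Assumptions 1, 4 and 5(i) of KW, with the second in the form that their proofs use. We do not need their Assumption 5(ii), which asks that $A_N\theta_4\sum_im_{ik}G_{ik}+\theta_1+X_k'\theta_3\le4N$ for all $k$, but our counterexamples satisfy it. In $\mathcal{O}(\cdot)$ statements, $\theta$ and $\overline m$ are fixed and $\rho$ is bounded away from one. The constant in KW's proof also depends on $1-\rho$.

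The matrix $B$ is symmetric with absolute row sums at most $4\rho$, so
\begin{equation}\label{eq:norm}
\|Bx\|_1\le4\rho\|x\|_1\quad\text{and}\quad\|Bx\|_2\le4\rho\|x\|_2\qquad\text{for all }x\in\mathbb{R}^N.
\end{equation}

\subsection{Stationary Distribution}

Randomly selected units revise their choices subject to extreme value shocks (KW, Assumptions 2 and 3). The stationary outcome vector $Y\in\{0,1\}^N$ then has the distribution
\[
P(Y=y)\propto\exp\big(\alpha'y+\tfrac12y'By\big)
\]
\citep{Nakajima,Mele}. With $\Lambda(x)=1/(1+e^{-x})$, it follows that
\begin{equation}\label{eq:cond}
p_i:=\E[Y_i\mid Y_{-i}]=\Lambda\big(\alpha_i+(BY)_i\big).
\end{equation}
We will use the bounds $0<\Lambda'\le1/4$ and $|\Lambda''|\le1/(6\sqrt3)<1/10$.

\section{Treatment Allocation}

Let $\mu_i=\E[Y_i]$ and $W(D)=\sum_i\mu_i$. The planner may treat at most $\kappa\in\{1,\dots,N\}$ units, and $D^*$ maximizes $W$ subject to this constraint. We identify an allocation with its set of treated units.

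\subsection{Welfare Approximation}

The mean field method selects the product distribution $Q$ that minimizes $\mathbb{KL}(Q\Vert P)$. Its mean vector $\tmu$ maximizes
\[
\alpha'x+\tfrac12x'Bx-\sum_i\big[x_i\log x_i+(1-x_i)\log(1-x_i)\big]
\]
over $x\in[0,1]^N$. The entropy has infinite inward slope at the boundary, so a maximizer is interior and satisfies the first order condition
\begin{equation}\label{eq:mf}
\tmu_i=\Lambda\big(\alpha_i+(B\tmu)_i\big),\qquad i\in\mathcal{N}.
\end{equation}
By Eq.~\ref{eq:norm}, the right side is a contraction in $\ell_1$, so Eq.~\ref{eq:mf} has exactly one solution. Let $\tW(D)=\sum_i\tmu_i$, and let $\tD$ maximize $\tW$ subject to the capacity constraint.

\begin{theorem}[\textbf{Approximation Error Bound}]\label{thm:approx}
Under Assumptions~\ref{ass:sym} and~\ref{ass:dob}, every allocation satisfies
\[
\sum_{i=1}^N|\mu_i-\tmu_i|\le\frac{\|B\|_F^2}{80(1-\rho)^2}\le C_{mf}NA_N,
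\qquad C_{mf}:=\frac{\rho\,\overline m\,(|\theta_5|+|\theta_6|)}{20(1-\rho)^2}.
\]
\end{theorem}

Appendix~\ref{app:approx} contains the proof. Eq.~\ref{eq:cond} and Eq.~\ref{eq:mf} differ only in that the random vector $BY$ is replaced by $B\tmu$. We show that the mean square distance between the two is $\mathcal{O}(\|B\|_F^2)$, and a Taylor expansion does the rest.

\subsection{Implementation}

Write $\Delta_j(S)=\tW(S\cup\{j\})-\tW(S)$. A \emph{greedy step} from $S$ adds a unit $j\notin S$ with the largest $\Delta_j(S)$, breaking ties arbitrarily. The allocation $D_G$ results from $\kappa$ greedy steps starting at the empty set. KW's Algorithm 2 stops early if the best gain is negative, which the next lemma rules out.

\begin{lemma}[\textbf{Monotonicity}]\label{lem:mono}
Under Assumptions~\ref{ass:sym} to~\ref{ass:pos}, $\tW(D)\le\tW(\hat D)$ whenever $D\subsetneq\hat D$. The inequality is strict if $\theta_1>0$.
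\end{lemma}

Appendix~\ref{app:mono} contains the proof. KW's Lemma C.2 compares the individual means, which requires $\theta_5\ge0$, a restriction absent from their assumptions. Comparing totals covers both signs of $\theta_5$.

\subsection{Theoretical Analysis}

\begin{definition}[\textbf{Submodularity Ratio and Curvature}]
Let $\gamma\in[0,1]$ be the largest number and $\xi\in[0,1]$ the smallest number such that
\begin{align}
\sum_{j\in O\setminus S}\Delta_j(S)&\ge\gamma\big[\tW(O\cup S)-\tW(S)\big]&&\text{for all }O,S,\label{eq:gamma}\\
\Delta_j(O\cup S)&\ge(1-\xi)\Delta_j(S)&&\text{for all }O,S\text{ and }j\notin O\cup S.\label{eq:xi}
\end{align}
As in KW's Appendix D.2, set $\Cg=1-(1-e^{-\xi\gamma})/\xi$, read as $1-\gamma$ when $\xi=0$.
\end{definition}

Lemma~\ref{lem:mono} ensures that $\gamma$ and $\xi$ exist. If $\theta_1>0$, all of the finitely many gains are positive, so $\gamma>0$, $\xi<1$ and $\Cg<1$.

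\begin{theorem}[\textbf{Greedy Guarantee}; \citealp{Bian}]\label{thm:greedy}
Under Assumptions~\ref{ass:sym} to~\ref{ass:pos},
\[
\tW(\tD)-\tW(D_G)\le\Cg\,\tW(\tD).
\]
\end{theorem}

Appendix~\ref{app:greedy} gives a direct proof. The main result now follows.

\begin{theorem}[\textbf{Regret Bound}]\label{thm:regret}
Under Assumptions~\ref{ass:sym} to~\ref{ass:pos}, every allocation $D$ that treats at most $\kappa$ units satisfies
\[
W(D)-W(D_G)\le 2C_{mf}NA_N+\Cg\,\tW(\tD).
\]
In particular, Eq.~\ref{eq:KW} holds if $A_N=\mathcal{O}(N^{-1/2})$. If $A_N=\mathcal{O}(1/N)$, it holds with $\mathcal{O}(1)$ in place of $\mathcal{O}(N^{1/2})$.
\end{theorem}

\begin{proof}
Since $\tW(D)\le\tW(\tD)$,
\[
W(D)-W(D_G)\le\big[W(D)-\tW(D)\big]+\big[\tW(\tD)-\tW(D_G)\big]+\big[\tW(D_G)-W(D_G)\big].
\]
Apply Theorem~\ref{thm:approx} to the outer terms and Theorem~\ref{thm:greedy} to the middle one.
\end{proof}

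\begin{remark}
KW define regret with $D^*$ maximizing $W$, while the statement of their Theorem 3.4 has it maximize $\tW$. Theorem~\ref{thm:regret} covers both readings, and so does Proposition~\ref{prop:sparse} below.
\end{remark}

\section{Sparse Networks}

This section shows that the dependence on $A_N$ in Theorem~\ref{thm:regret} cannot be removed. Throughout, $N$ is any multiple of four, $\kappa=N/2$, and the parameters $\theta$ do not vary with $N$. Both models satisfy all of KW's assumptions. The proofs are in Appendix~\ref{app:examples}.

\begin{proposition}[\textbf{Failure of Eq.~\ref{eq:KW}}]\label{prop:sparse}
There is a model with $A_N=1$, $\rho<0.98$ and nonnegative interactions in which $D^*=\tD$ and
\[
W(D^*)-W(D_G)>\tW(\tD)+N/70.
\]
Hence Eq.~\ref{eq:KW} fails for every value $\Cg\le1$.
\end{proposition}

\begin{proposition}[\textbf{Sharpness}]\label{prop:sharp}
For every $A_N\in[4/N,1]$, there is a model with $\rho\le1/4$ and $\overline m=1$ in which $\Cg=0$ and
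\[
W(D^*)-W(D_G)\ge10^{-4}NA_N.
\]
\end{proposition}

The step that fails in KW's proof is their Lemma 3.2. It asserts that $W_1(P,Q)\le C\sqrt{\mathbb{KL}(Q\Vert P)}$ for all $Q$, where $W_1$ is the Wasserstein distance for the Hamming metric and $C$ is free of $N$. If $\alpha=0$, $B=0$ and $Q$ is a point mass, then $W_1(P,Q)=N/2$ and $\mathbb{KL}(Q\Vert P)=N\log2$. So $C$ must grow at least like $N^{1/2}$.

\begin{remark}
Suppose that $\Cg$ in Eq.~\ref{eq:KW} is read as an unspecified positive constant that may exceed one. The inequality is then true for every network, but it says nothing about the algorithm. Indeed, $|(BY)_i-(B\tmu)_i|<4$ and $\Lambda(u+h)\le e^{|h|}\Lambda(u)$, so Eq.~\ref{eq:cond} and Eq.~\ref{eq:mf} give $\mu_i\le e^4\tmu_i$. Thus $W(D^*)\le e^4\tW(\tD)$, which bounds the regret of every allocation.
\end{remark}

\section{Conclusion}

The regret of greedy mean field targeting can be bounded by elementary means. Per unit, the approximation costs $\mathcal{O}(A_N)$, and this order is attained. The cost therefore vanishes as individual links become weak, but it need not vanish merely because the network becomes large. For sparse networks, a natural next question is whether an approximation that retains pairwise correlations gives a better guarantee.

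\appendix

\section{Main Results}\label{app:main}

\subsection{Proof of Theorem~\ref{thm:approx}}\label{app:approx}

\begin{proof}
Let $u=\alpha+B\tmu$ and $H=B(Y-\tmu)$. Eq.~\ref{eq:cond} and Eq.~\ref{eq:mf} become
\[
p_i=\Lambda(u_i+H_i),\qquad\tmu_i=\Lambda(u_i).
\]
By the symmetry of $B$,
\[
\|H\|_2^2=(Y-\tmu)'BH=(Y-p)'BH+(p-\tmu)'BH.
\]
The coordinate $(BH)_i$ equals $(B^2)_{ii}Y_i$ plus a function of $Y_{-i}$, and $Y_i-p_i$ has mean zero given $Y_{-i}$. Taking expectations therefore gives
\begin{equation}\label{eq:identity}
\E\|H\|_2^2=\sum_i(B^2)_{ii}\,\E\big[p_i(1-p_i)\big]+\E\big[(p-\tmu)'BH\big].
\end{equation}
The sum is at most $\|B\|_F^2/4$. Since $|p_i-\tmu_i|\le|H_i|/4$, Eq.~\ref{eq:norm} gives $|(p-\tmu)'BH|\le\rho\|H\|_2^2$. Hence
\[
\E\|H\|_2^2\le\frac{\|B\|_F^2}{4(1-\rho)}.
\]
Next, Taylor's theorem gives $|p_i-\tmu_i-\Lambda'(u_i)H_i|\le H_i^2/20$. We have $\E p=\mu$ and $\E H=B(\mu-\tmu)$, so taking expectations and summing over $i$ yields
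\[
\|\mu-\tmu\|_1\le\tfrac14\|B(\mu-\tmu)\|_1+\tfrac1{20}\E\|H\|_2^2
\le\rho\|\mu-\tmu\|_1+\frac{\|B\|_F^2}{80(1-\rho)}.
\]
This is the first inequality of the theorem. The second follows from $|\beta_{ij}|\le A_N\overline m(|\theta_5|+|\theta_6|)$ and $\sum_{i,j}|\beta_{ij}|\le4\rho N$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:mono}}\label{app:mono}

\begin{proof}
Let $\hat\alpha$, $\hat B$ and $\hat\mu$ be the coefficients and the solution of Eq.~\ref{eq:mf} under $\hat D$, and put $\delta=\hat\mu-\tmu$. Assumption~\ref{ass:pos} gives $r:=\hat\alpha-\alpha+(\hat B-B)\hat\mu\ge0$. By the mean value theorem,
\[
\delta_i=v_i\big(r_i+(B\delta)_i\big)\quad\text{for some }v_i\in(0,1/4].
\]
Writing $x^\pm=\max(\pm x,0)$, we obtain $\delta_i^-\le\frac14\sum_j(\beta_{ij}^+\delta_j^-+\beta_{ij}^-\delta_j^+)$. Summing over $i$ gives
\[
\|\delta^-\|_1\le\rho_1\|\delta^-\|_1+\rho_2\|\delta^+\|_1,
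\qquad\rho_1=\frac{M(\theta_5^++\theta_6)}4,\quad\rho_2=\frac{M\theta_5^-}4.
\]
Because $\rho_1+\rho_2=\rho<1$, either $\delta=0$ or $\|\delta^-\|_1<\|\delta^+\|_1$. Thus $\sum_i\delta_i\ge0$, with equality only if $\delta=0$. If $\theta_1>0$, then $r\ne0$ and so $\delta\neq0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:greedy}}\label{app:greedy}

\begin{proof}
Let $\phi(x)=\int_0^x\gamma e^{-\xi\gamma s}\,ds$ for $x\in[0,1]$. This function is concave, with $\phi'=\gamma(1-\xi\phi)\le\gamma$ and $0\le\phi(x)\le\gamma x\le x$. Also $\phi(1)=1-\Cg$. We prove the following by induction on $n$.

\medskip
\noindent\emph{Claim.} Let $O,S\subseteq\mathcal{N}$, $k=|O\setminus S|$ and $R=\tW(O\cup S)-\tW(S)$. If $1\le n\le k$, then $n$ greedy steps from $S$ raise $\tW$ by at least $\phi(n/k)R$.
\medskip

Suppose the first step adds $j$ and gains $g$. Eq.~\ref{eq:gamma} gives $g\ge\gamma R/k$, which settles $n=1$. For $n\ge2$, there are two cases.
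\begin{itemize}
\item If $j\notin O$, the step leaves $k$ unchanged and replaces $R$ by $R+\Delta_j(O\cup S)-g$, which is at least $R-\xi g$ by Eq.~\ref{eq:xi}. Put $c=\xi$ and $x=(n-1)/k$. By concavity,
\[
\phi(n/k)-\phi(x)\le\frac{\phi'(x)}k=\frac\gamma k\big(1-c\phi(x)\big).
\]
\item If $j\in O$, the step replaces $k$ by $k-1$ and $R$ by $R-g$. Put $c=1$ and $x=(n-1)/(k-1)$. Since $n/k-x=(1-x)/k\ge0$,
\[
\phi(n/k)-\phi(x)\le\frac\gamma k(1-x)\le\frac\gamma k\big(1-c\phi(x)\big).
\]
\end{itemize}
In both cases $c\phi(x)\le1$, and the induction hypothesis bounds the total gain from below by
\[
g+\phi(x)(R-cg)\ge R\Big[\phi(x)+\frac\gamma k\big(1-c\phi(x)\big)\Big]\ge\phi(n/k)R.
\]
This proves the claim. By Lemma~\ref{lem:mono}, we may assume $|\tD|=\kappa$. Taking $S=\emptyset$, $O=\tD$ and $n=\kappa$ gives
\[
\tW(\tD)-\tW(D_G)\le\Cg\big[\tW(\tD)-\tW(\emptyset)\big]\le\Cg\,\tW(\tD).
\]
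The conclusion also holds if the algorithm stops at a set $S$ where all gains are zero, since Eq.~\ref{eq:gamma} then gives either $\tW(S)\ge\tW(\tD)$ or $\gamma=0$ and $\Cg=1$.
\end{proof}

\section{Counterexamples}\label{app:examples}

\subsection{Proof of Proposition~\ref{prop:sparse}}

\begin{proof}
Half of the units form disjoint linked pairs and have $X_i=0$. The other half are isolated and have $X_i=1$. Let $A_N=1$ and $m_{ij}=1/(1+|X_i-X_j|)$, as in KW's application. Set $\theta_2=\theta_4=\theta_5=0$ and
\[
e^{\theta_0}=\tfrac1{999},\qquad e^{\theta_0+\theta_1}=\tfrac1{20},\qquad e^{\theta_0+\theta_1+\theta_3}=\tfrac1{19},\qquad e^{\theta_6}=50.
\]
Then $\theta_1,\theta_3,\theta_6>0$, $\theta_1+\theta_3<4$ and $\rho=(\log50)/4<0.98$, so all the assumptions hold. The means are as follows.
\begin{center}
\begin{tabular}{lcc}
\hline
Unit & $\mu_i$ & $\tmu_i$\\
\hline
Untreated & $1/1000$ & $1/1000$\\
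Treated, with an untreated partner & $1/21$ & $1/21$\\
Treated and isolated & $1/20$ & $1/20$\\
Treated, with a treated partner & $1/7$ & $q$\\
\hline
\end{tabular}
\end{center}
The first three rows involve no interaction. In the last row, the outcomes $00,01,10,11$ of the pair have probabilities proportional to $40,2,2,5$, which gives $\mu_i=7/49$. The number $q$ is the root of the increasing function $x-\Lambda(x\log50-\log20)$. It lies in $(1/20,1/16)$, because $(20/19)^{20}<50<(4/3)^{16}$.

Since $1/20>1/21$, every greedy step treats an isolated unit. Since $q$ and $1/7$ both exceed $1/20$, treating all the pairs is the unique maximizer of both $\tW$ and $W$. Therefore
\[
W(D^*)-W(D_G)-\tW(\tD)>\frac N2\Big(\frac17-\frac1{20}-\frac1{16}-\frac1{1000}\Big)>\frac N{70}.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sharp}}

\begin{proof}
Let $n=\lfloor1/A_N\rfloor\le N/4$ and $\lambda=nA_N\in(1/2,1]$. A set $I$ of $N/2$ units forms an $n$-regular bipartite graph and has $X_i=\lambda$. The remaining units are isolated and have $X_i=\epsilon:=10^{-4}A_N$. Set $m_{ij}=1$ and
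\[
\theta_0=\theta_3=\theta_6=0,\qquad\theta_1=2,\qquad\theta_2=\tfrac12,\qquad\theta_4=\Lambda(2)-\tfrac12,\qquad\theta_5=-1.
\]
Then $\rho=\lambda/4$, and all the assumptions hold.

For every $D$, the values $\tmu_i=\Lambda(2d_i)=\frac12+\theta_4d_i$ solve Eq.~\ref{eq:mf} on $I$, because each neighbor contributes $A_N(\theta_4d_j-\tmu_j)=-A_N/2$. So $\tW$ is additive, which gives $\xi=0$, $\gamma=1$ and $\Cg=0$. Treating a unit of $I$ gains $\theta_4$. Treating an isolated unit gains $\Lambda(2+\epsilon/2)-\Lambda(\epsilon/2)\in[\theta_4-\epsilon/8,\theta_4)$. Hence $D_G=I$.

Let $J=\mathcal{N}\setminus I$. Under the allocation $J$, the distribution of the outcomes in $I$ is invariant under $y\mapsto\mathbf{1}-y$, so $\mu_i=\frac12=\tmu_i$ on $I$. It follows that
\[
W(D^*)\ge W(J)=\tW(J)\ge\tW(D_G)-N\epsilon/16.
\]

It remains to bound $\Gamma:=\tW(D_G)-W(D_G)=\sum_{i\in I}(\tmu_i-\mu_i)$ from below. We use the notation of Appendix~\ref{app:approx} under $D_G$. For $i\in I$, we have $u_i=2$ and $|H_i|\le1$. On $[1,3]$, we have $\Lambda'\ge-\Lambda''\ge1/25$. In particular $p_i(1-p_i)\ge1/25$ on $I$, and Eq.~\ref{eq:identity} gives
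\[
(1+\rho)\,\E\|H\|_2^2\ge\frac{\|B\|_F^2}{25}=\frac{\lambda NA_N}{50},
\qquad\text{so}\qquad\E\|H\|_2^2\ge\frac{NA_N}{125}.
\]
Taylor's theorem gives $p_i-\tmu_i\le\Lambda'(2)H_i-H_i^2/50$ on $I$, and regularity gives $\sum_{i\in I}\E H_i=\lambda\Gamma$. Taking expectations and summing over $I$, we find $(1+\lambda\Lambda'(2))\Gamma\ge\E\|H\|_2^2/50$. Hence $\Gamma\ge1.28\times10^{-4}NA_N$, and
\[
W(D^*)-W(D_G)\ge\Gamma-N\epsilon/16\ge10^{-4}NA_N.\qedhere
\]
\end{proof}

\end{document}
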